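# Backward Stepwise Elimination: Residual Guarantees, a Sharp Supermodularity Threshold, and Walk-Summable Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward stepwise elimination (BSE) is a standard heuristic for best subset selection. Its supermodularity ratio has been used to bound the explained variance that it retains. We ask when this ratio also controls the residual error, with no assumption on conditioning or coefficient size. We consider designs with $n$ linearly independent columns whose supermodularity ratio, maximized over all responses, is at most $\beta\ge2$. For $1\le k\le j<n$, we prove that the error of the $j$-feature BSE model is always within a factor depending only on $n$ and $\beta$ of the best $k$-feature error if and only if

$$j-k\ \ge\ (\lfloor\beta\rfloor-2)\min\{k,\,n-j-1\}.$$

For models of equal size $k\le n-2$, a guarantee therefore exists exactly when $\beta<3$. Our factor is quasi-polynomial for each fixed $\beta<3$ and quadratic for $\beta=2$. For walk-summable designs, which include those with first-order autoregressive or tree-structured Gram matrices, the worst-case factor at equal size is $\Theta(n-k)$. Forward selection has no finite factor on this class.

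**Keywords** Regression · Variable selection · Greedy algorithms · Supermodularity ratio

## Introduction

Best subset selection asks for the $k$ columns of a design matrix that leave the smallest least squares residual. The problem is NP-hard [17], and it is hard to approximate under standard complexity assumptions even when extra columns are allowed [9]. Guarantees for heuristics must therefore restrict the instance. The usual restriction is a bound on a condition number, which excludes strongly correlated features.

Sauk and Sahinidis [19] analyzed backward stepwise elimination (BSE) through a different quantity, the supermodularity ratio. Their guarantee is a lower bound on the fraction of the optimal $R^2$ that BSE retains. Such a bound says little about the residual of a good model: if the optimal $R^2$ is $0.9999$, retaining 99% of it multiplies the residual by about one hundred. The ratio is nevertheless an appealing parameter, because it can stay small while the condition number diverges.

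We ask which values of the supermodularity ratio force BSE to approximate the optimal residual. Throughout, the design has full column rank and the ratio is maximized over responses. We show by example that the ratio for one response is not sufficient. We obtain three results:

1. For every bound $\beta\ge2$ on the ratio, we determine exactly how many features BSE must keep in order to have a finite approximation factor against the best $k$-subset. The answer depends on $\beta$ only through its integer part. For $k\le n-2$, no extra features are needed precisely when $\beta<3$.
2. Walk-summable designs have ratio at most 2, regardless of conditioning. At equal model size, the worst-case factor of BSE on this class lies between $n-k-1$ and $41(n-k)$.
3. The gap between 2 and 3 absorbs sampling error. With high probability, the first result applies at equal model size to Gaussian designs with any walk-summable covariance and at least $400n$ rows.

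We first fix notation and discuss earlier work. We then prove the threshold theorem, specialize to walk-summable designs, and close with the questions that remain open.

## Literature Review

### Best Subset Selection Problem Formulation

Let $\mathbf A\in\mathbb R^{m\times n}$ have linearly independent columns $a_1,\dots,a_n$, and let $y\in\mathbb R^m$. Write $N=\{1,\dots,n\}$. For $S\subseteq N$, let $V_S$ be the span of the columns in $S$, let $\Pi_S$ be the orthogonal projection onto $V_S$, and let $\mathrm{RSS}(S)=\|y-\Pi_Sy\|^2$. We define the *loss* of a subset and its optimal value by

$$L(S)=\mathrm{RSS}(S)-\mathrm{RSS}(N)=\|\Pi_Ny-\Pi_Sy\|^2,\qquad \mathrm{OPT}_k=\min_{|S|=k}L(S).\tag{1}$$

A bound $L(S)\le C\cdot\mathrm{OPT}_k$ with $C\ge1$ implies the same factor for RSS. All our lower bound examples have $\mathrm{RSS}(N)=0$. Our results consequently hold for both objectives.

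### Stepwise Selection and Elimination

BSE starts from $S_n=N$. It obtains $S_{i-1}$ from $S_i$ by deleting a feature that minimizes the *cost*

$$d_s(S_i)=L(S_i\setminus\{s\})-L(S_i).$$

Ties may be broken arbitrarily. Forward stepwise selection (FSS) starts from the empty set and repeatedly adds the feature that reduces the loss most.

Couvreur and Bresler [6] proved that BSE finds the best subset when the optimal residual is sufficiently small. Ament and Gomes [1, 2] gave computable versions of this result. The condition in [1] requires the residual norm to be less than half the product of the smallest singular value of $\mathbf A$ and the smallest nonzero coefficient magnitude. These results give no approximation factor when their conditions fail.

For FSS, Natarajan [17] and Liberty and Sviridenko [13] bound the number of features needed to approach a target error in terms of the smallest singular value. Axiotis and Sviridenko [4] give a thresholding algorithm whose overhead in model size is linear in a restricted condition number. Lin et al. [14] study the corresponding computational barrier.

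Kelner et al. [12] avoid condition numbers when learning attractive and walk-summable Gaussian graphical models. In their setting, the response is itself a variable of the model. Here the response is arbitrary.

### Submodularity and Supermodularity

Das and Kempe [7] introduced the submodularity ratio to analyze FSS and bounded it by eigenvalues. Karaca et al. [11] analyze reverse greedy algorithms for general set functions using a submodularity ratio together with a curvature. The guarantee stated by Sauk and Sahinidis [19] is that BSE retains a fraction $(1-\beta/k)^{n-k}$ of the optimal $R^2$, where the supermodularity ratio $\beta$ compares individual deletions with a joint deletion.

We use their ratio as a property of the design. Let $\beta(\mathbf A)$ be the smallest number such that

$$\sum_{s\in T}d_s(W)\ \le\ \beta(\mathbf A)\,\big[L(W\setminus T)-L(W)\big]\tag{2}$$

for all $T\subseteq W\subseteq N$ and all responses $y$. The following example explains why all responses are included.

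**Example 1.** Let $e_1,e_2,e_3$ be orthonormal, and set

$$y=e_1,\qquad a_1=e_1+\delta e_2,\qquad a_2=e_1-\delta e_2,\qquad a_3=e_1+\delta^2e_2+\delta^3e_3 .$$

We have $L(\emptyset)=1$ and $L(\{1,2\})=0$. As $\delta\to0$, we also have $L(\{1\})=L(\{2\})\sim\delta^2$ and $L(\{3\})\sim\delta^4$, while the other two pairs have positive loss $O(\delta^6)$. The loss of a set of a given size is thus negligible compared with that of any smaller set. For small $\delta$, inequality (2) holds with constant 1 for this response. Nevertheless, BSE deletes feature 3 first, and $L(S_1)/\mathrm{OPT}_1\sim\delta^{-2}$.

Our proofs use several familiar devices. Expressing deletion costs through the inverse Gram matrix is standard [18]. Averaging over candidate deletions appears in greedy column removal [3], and summing the resulting harmonic series appears in the analysis of reverse greedy for $k$-median [5].

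## Algorithmic Analysis of BSE

Our main result characterizes the model sizes at which the supermodularity ratio yields a residual guarantee.

**Theorem 1** *Let $\beta\ge2$, let $1\le k\le j<n$, and put $r=\min\{k,n-j-1\}$.*

*(i) If $j-k\ge(\beta-2)r$, then every design with $\beta(\mathbf A)\le\beta$ and every response satisfy*

$$L(S_j)\le \exp(\beta+2)\,(n-j)^\beta\cdot\mathrm{OPT}_k.\tag{3}$$

*(ii) If $j-k\ge(\lfloor\beta\rfloor-2)r$, then every such design and response satisfy*

$$L(S_j)\le \exp\!\big(c\ln^2(r+2)\big)\,(n-j)^\beta\cdot\mathrm{OPT}_k,\tag{4}$$

*where $c$ depends only on $\beta$.*

*(iii) If $j-k<(\lfloor\beta\rfloor-2)r$, then $L(S_j)/\mathrm{OPT}_k$ is unbounded over instances with $n$ features and $\beta(\mathbf A)\le\beta$.*

Part (i) follows from an averaging argument, which needs the real number $\beta$. Part (ii) reaches the integer part in two steps. We first find many inexpensive features by a random ordering argument. We then show that these features keep BSE's deletions inexpensive for a constant fraction of the remaining iterations.

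### Deletion Directions

For $s\in W\subseteq N$, let $u_s^W$ be the unit vector in the direction of $a_s-\Pi_{W\setminus\{s\}}a_s$. Put $K^W=(\mathbf A_W^{\mathrm T}\mathbf A_W)^{-1}$. The vectors $u_s^W$ are the normalized columns of $\mathbf A_WK^W$. Their Gram matrix $G^W$ is therefore $K^W$ rescaled to have unit diagonal.

For $T\subseteq W$, the vectors $u_s^W$ with $s\in T$ form a basis of the orthogonal complement of $V_{W\setminus T}$ in $V_W$. The projection onto their span is $Q=\Pi_W-\Pi_{W\setminus T}$, and

$$L(W\setminus T)-L(W)=\|Qy\|^2,\qquad d_s(W)=\langle u_s^W,y\rangle^2.\tag{5}$$

Let $s\in S\subseteq W$. The vector $\Pi_Su_s^W$ lies in $V_S$, is orthogonal to $V_{S\setminus\{s\}}$, and has positive inner product with $a_s$. Hence

$$\Pi_Su_s^W=\sqrt{\gamma_s(W,S)}\;u_s^S\tag{6}$$

for some $\gamma_s(W,S)\in(0,1]$. These factors multiply along a decreasing chain of sets. For the removal of one feature $p\ne s$,

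$$\gamma_s(W,W\setminus\{p\})=1-\langle u_s^W,u_p^W\rangle^2.\tag{7}$$

**Lemma 1** *We have $\beta(\mathbf A)=\max_{W\neq\emptyset}\lambda_{\max}(G^W)$. In particular, if $\beta(\mathbf A)\le\beta$, then*

$$\sum_{s\in W}\langle u_s^W,z\rangle^2\le\beta\|z\|^2\qquad\text{for all }W\text{ and }z.\tag{8}$$

**Proof** For fixed $W$, the best constant in (8) is $\lambda_{\max}(G^W)$. By (5), inequality (2) with $T=W$ and $y=z$ implies (8) with the same constant. Conversely, (8) with $z=Qy$ implies (2), because $\langle u_s^W,Qy\rangle=\langle u_s^W,y\rangle$ for $s\in T$. □

For the rest of this section, assume $\beta(\mathbf A)\le\beta$ and $\beta\ge2$. Apply (8) first to $z=u_p^W$, and then to an orthonormal basis of the range of an orthogonal projection $Q$. This gives

$$\sum_{s\in W\setminus\{p\}}\langle u_s^W,u_p^W\rangle^2\le\beta-1,\qquad \sum_{s\in W}\|Qu_s^W\|^2\le\beta\operatorname{rank}Q.\tag{9}$$

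### Comparison with an Optimal Subset

Given two sets $S,O\subseteq N$, we write

$$W=S\cup O,\qquad I=S\setminus O,\qquad J=O\setminus S,\qquad \gamma_s=\gamma_s(W,S).$$

In the application, $O$ is optimal and $S$ is the current BSE model. Then $J$ consists of the optimal features that BSE has already discarded.

**Lemma 2** *For any $S$ and $O$,*

$$\sum_{s\in I}\gamma_s\,d_s(S)\le\beta\Big(\sqrt{L(S)}+\sqrt{L(O)}\Big)^2,\tag{10}$$

$$\sum_{s\in I}\gamma_s\ge|I|-(\beta-1)|J|.\tag{11}$$

**Proof** For $s\in I$, the vector $u_s^W$ is orthogonal to $V_O$. By (5) and (6),

$$\gamma_s\,d_s(S)=\langle u_s^W,\Pi_Sy\rangle^2=\langle u_s^W,\Pi_Sy-\Pi_Oy\rangle^2.\tag{12}$$

By (1), $\|\Pi_Sy-\Pi_Oy\|\le\sqrt{L(S)}+\sqrt{L(O)}$. Thus (8) gives (10).

Now apply the second inequality in (9) to $Q=\Pi_W-\Pi_S$, which has rank $|J|$. Each member of $J$ contributes 1, and each $s\in I$ contributes $1-\gamma_s$. Therefore $|J|+\sum_{s\in I}(1-\gamma_s)\le\beta|J|$, which is (11). □

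The next lemma solves the recursion produced by these bounds.

**Lemma 3** *Let $0=x_0\le x_1\le\dots\le x_M$, and let $a,\eta_1,\dots,\eta_M\ge0$. If $x_t-x_{t-1}\le\eta_t(\sqrt{x_{t-1}}+a)^2$ for all $t$, then*

$$x_M+a^2\le a^2\exp\Big(2+\sum_t\eta_t\Big).$$

**Proof** If $a=0$, every $x_t$ is zero. Otherwise, define

$$\psi(x)=2\ln\Big(1+\frac{\sqrt x}{a}\Big)+\frac{2a}{a+\sqrt x}.$$

Its derivative is $(a+\sqrt x)^{-2}$, which is decreasing. Hence $\psi(x_t)-\psi(x_{t-1})\le\eta_t$. Since $\psi(0)=2$, summation gives $2\ln(1+\sqrt{x_M}/a)\le2+\sum_t\eta_t$. Exponentiate and use $x_M+a^2\le(\sqrt{x_M}+a)^2$. □

### Inexpensive Features

The right side of (11) can be negative in the range covered by Theorem 1(ii). In that range we use a counting fact: only $\lfloor\beta\rfloor-1$ deletion directions can be almost parallel to a given one. Define

$$q=\lfloor\beta\rfloor-1,\qquad \theta=\frac{\beta-1}{q+1}<1,\qquad \lambda=\frac{\beta-1}{1-\theta}\ge1 .$$

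**Lemma 4** *Suppose that $|I|\ge q|J|+h$ for an integer $h\ge1$. Then there is a set $\Lambda\subseteq I$ of size $h$ such that*

$$\sum_{s\in\Lambda}d_s(S)\le2\beta\,|I|\,(|J|+1)^\lambda\,\big(L(S)+L(O)\big).$$

**Proof** Pass from $W$ to $S$ by removing the members of $J$ in uniformly random order. When the current set is $W'$, write $c_{sp}=\langle u_s^{W'},u_p^{W'}\rangle$. By (7), $\gamma_s$ is the product of the factors $1-c_{sp}^2$ over the successive removals $p$.

Say that the removal of $p$ *hits* $s\in I$ if $c_{sp}^2>\theta$. Since $(q+1)\theta=\beta-1$, the first inequality in (9) shows that each removal hits at most $q$ features. For every order, at least $h$ members of $I$ are therefore never hit.

Let $Z_s$ be the product of $(1-c_{sp}^2)^{-1}$ over the removals that do not hit $s$. Each such factor is at most $1+c_{sp}^2/(1-\theta)$. Condition on the past when $i$ members of $J$ remain. By (9), now applied with $s$ as the distinguished feature, the numbers $c_{sp}^2$ over these $i$ members sum to at most $\beta-1$. The expected factor by which the next removal multiplies $Z_s$ is thus at most

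$$1+\frac\lambda i\le\Big(1+\frac1i\Big)^\lambda.$$

Multiplying over $i=|J|,\dots,1$ gives $\mathbb E Z_s\le(|J|+1)^\lambda$.

Fix an order for which $\sum_{s\in I}Z_s\le|I|(|J|+1)^\lambda$, and let $\Lambda$ consist of $h$ features that this order never hits. For $s\in\Lambda$, we have $1/\gamma_s=Z_s\le|I|(|J|+1)^\lambda$. The claim now follows from (10). □

Using Lemma 4 at every iteration would lose a polynomial factor each time. The next lemma allows us to use it only logarithmically often.

**Lemma 5** *Let $S$ be the current BSE model, let $\Lambda\subseteq S$ have size $h\ge1$, and put $D=\sum_{s\in\Lambda}d_s(S)$. The next $\lfloor h/(2\beta)\rfloor+1$ deletions increase the loss by at most $34D$ in total.*

**Proof** Suppose that $t\le h/(2\beta)$ of these deletions have been made, leaving $S'$. Put $Q=\Pi_S-\Pi_{S'}$ and $u_s=u_s^S$. The loss has increased by $\Delta=\|Qy\|^2$. Let $\tau$ be the cost of the next deletion.

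The vector $u_s-Qu_s=\Pi_{S'}u_s$ is zero if $s$ has been deleted, and it is a multiple of $u_s^{S'}$ otherwise. Since BSE chooses a cheapest feature,

$$\tau\sum_{s\in\Lambda}\|u_s-Qu_s\|^2\ \le\ \sum_{s\in\Lambda}\big(\langle u_s,y\rangle-\langle u_s,Qy\rangle\big)^2\ \le\ 2D+2\beta\Delta,$$

where the last step uses (8). By (9), the sum on the left is at least $h-\beta t\ge h/2$. It follows that $\tau\le4(D+\beta\Delta)/h$.

Each deletion therefore multiplies $D+\beta\Delta$ by at most $1+4\beta/h$. After at most $h/(2\beta)+1$ deletions, this quantity is at most $\exp(2)(1+4\beta)D$. Hence $\Delta\le\exp(2)(4+1/\beta)D\le34D$. □

### Proof of Theorem 1

Let $O$ be an optimal set of size $k$. Consider an iteration that starts from $S=S_{j+h}$, where $1\le h\le n-j$. Then

$$|J|\le\min\{k,n-|S|\}\le r,\qquad |I|=|J|+h+j-k.\tag{13}$$

The cost $\tau$ of this iteration is at most the $\gamma$-weighted average of $d_s(S)$ over $I$. Lemma 2 and (13) give

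$$\tau\le\frac{\beta\big(\sqrt{L(S)}+\sqrt{\mathrm{OPT}_k}\big)^2}{h+j-k-(\beta-2)r}\tag{14}$$

whenever the denominator is positive.

*Part (i).* The denominator in (14) is at least $h$. Apply Lemma 3 with $a^2=\mathrm{OPT}_k$. Since $\sum_{h=1}^{n-j}\beta/h\le\beta+\beta\ln(n-j)$, we obtain (3).

*Part (ii).* By part (i), we may assume $j-k<(\beta-2)r$. In particular, $r\ge1$. The denominator in (14) is at least $h-(\beta-\lfloor\beta\rfloor)r\ge h-r$. Put $h_0=\min\{r,n-j\}$. Lemma 3, applied to the iterations with $h>r$, gives

$$L(S_{j+h_0})+\mathrm{OPT}_k\le\exp(\beta+2)(n-j)^\beta\cdot\mathrm{OPT}_k.\tag{15}$$

We divide the remaining iterations into phases. Suppose that a phase starts at $S_{j+h}$ with $1\le h\le r$. By (13) and the two bounds on $j-k$,

$$|I|-q|J|=h+j-k-(\lfloor\beta\rfloor-2)|J|\ge h,\qquad |I|\le\beta r.$$

Take the set $\Lambda$ supplied by Lemma 4, and let the phase consist of the next $\lfloor h/(2\beta)\rfloor+1\le h$ deletions. By Lemma 5, the phase multiplies $L+\mathrm{OPT}_k$ by at most

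$$1+68\beta^2r(r+1)^\lambda\le68\beta^2(r+1)^{\lambda+1}.$$

It also reduces $h$ to at most $(1-1/(2\beta))h$. There are consequently at most $1+2\beta\ln r$ phases. Together with (15), this yields

$$L(S_j)\le\exp(\beta+2)(n-j)^\beta\Big[68\beta^2(r+1)^{\lambda+1}\Big]^{1+2\beta\ln r}\cdot\mathrm{OPT}_k,$$

which implies (4).

*Part (iii).* The hypothesis implies $r\ge1$ and $r\le j+1-k+r\le qr$. We can therefore write

$$j+1-k+r=q_1+\dots+q_r,\qquad 1\le q_i\le q,$$

with integers $q_i$. Build the following blocks of columns in mutually orthogonal subspaces:

- For $i=1,\dots,r$, block $i$ has $q_i$ orthonormal *signal* columns and one *summary* column. The summary is the sum of the block's signal columns plus $\delta$ times a unit vector orthogonal to them.
- There are $k-r$ blocks consisting of one unit signal column.
- There are $n-j-1-r$ blocks consisting of one unit *padding* column.

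This gives $n$ independent columns, of which $j+1$ are signal columns. Every $G^W$ is block diagonal, with unit diagonal and blocks of order at most $q+1$. The largest eigenvalue of a block is at most its trace, so Lemma 1 gives $\beta(\mathbf A)\le q+1\le\beta$.

Let $y$ be the sum of the signal columns. While all signal columns are present, each has positive cost and every other column has cost zero. BSE therefore deletes all summary and padding columns first. It then deletes one signal column, so $L(S_j)=1$.

On the other hand, the $r$ summaries and the $k-r$ isolated signal columns give $\mathrm{OPT}_k\le r\delta^2$. Also $\mathrm{OPT}_k>0$, because an exact representation of $y$ needs $j+1$ columns. Letting $\delta\to0$ completes the proof. □

Taking $j=k$ gives the threshold for ordinary best subset selection.

**Corollary 1** *Let $1\le k\le n-2$ and $\beta\ge1$. The ratio $L(S_k)/\mathrm{OPT}_k$ is bounded over instances with $n$ features, $\beta(\mathbf A)\le\beta$, and $\mathrm{OPT}_k>0$ if and only if $\beta<3$.*

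For $\beta<2$, this follows by applying Theorem 1 with the value 2.

## Accuracy of BSE on Walk-Summable Designs

### Background

Lemma 1 expresses $\beta(\mathbf A)$ as a maximum over exponentially many subsets. We now give a class that can be recognized in polynomial time and always lies below the threshold.

For a symmetric matrix $K$, let $\mathcal M(K)$ have the same diagonal as $K$ and off-diagonal entries $-|K_{st}|$. Following Malioutov et al. [15], a positive definite matrix $\Sigma$ is *walk-summable* if $\mathcal M(\Sigma^{-1})$ is positive definite. We call a design walk-summable if its Gram matrix $\mathbf A^{\mathrm T}\mathbf A$ is.

The class contains every design whose inverse Gram matrix has nonpositive off-diagonal entries. It also contains every design for which the nonzero off-diagonal entries of that inverse form a forest, since changing the signs of columns then makes those entries negative. An example is $\Sigma_{st}=\rho^{|s-t|}$ with $|\rho|<1$, whose inverse is tridiagonal. This is the population covariance in the simulation protocol of Hastie et al. [10], which is adopted in [19]. Its condition number is unbounded as $\rho\to1$.

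### A Tight Approximation Guarantee

**Theorem 2** *Every walk-summable design has $\beta(\mathbf A)\le2$. For every response and all $1\le k\le j<n$, it satisfies*

$$L(S_j)\le41\,\frac{n-k}{j-k+1}\cdot\mathrm{OPT}_k.\tag{16}$$

*For all such $n$, $k$, and $j$, there are walk-summable instances on which $L(S_j)/\mathrm{OPT}_k$ is arbitrarily close to $\frac{n-k}{j-k+1}-1$.*

**Proof** We first recall why $\mathcal M(K^W)$ is positive definite for every $W$. Suppose this holds for $K=K^W$. Removing a feature $p$ replaces $K$ by the Schur complement $K'_{st}=K_{st}-K_{sp}K_{pt}/K_{pp}$. Let $B$ be the corresponding Schur complement of $\mathcal M(K)$, which is positive definite. The triangle inequality gives $\mathcal M(K')\ge B$ entrywise. For $z\ne0$, with absolute values taken entrywise,

$$z^{\mathrm T}\mathcal M(K')z\ge|z|^{\mathrm T}\mathcal M(K')|z|\ge|z|^{\mathrm T}B|z|>0.$$

The claim follows by induction, and rescaling shows that $\mathcal M(G^W)$ is positive definite.

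Write $G=G^W$. Let $H$ be any symmetric matrix with unit diagonal and $|H_{st}|\le|G_{st}|$. Then $z^{\mathrm T}Hz\ge|z|^{\mathrm T}\mathcal M(G)|z|$, so $H$ is positive definite. The choice $H=2\,\mathrm{Id}-G$ and Lemma 1 give $\beta(\mathbf A)\le2$.

Next, use the notation of Lemma 2. Setting the off-diagonal entries of $G_{II}$ to zero shows that

$$\begin{pmatrix}\mathrm{Id}&G_{IJ}\\G_{JI}&G_{JJ}\end{pmatrix}$$

is positive definite. Thus $G_{JI}G_{IJ}\preceq G_{JJ}$. Equivalently,

$$\sum_{s\in I}\langle u_s^W,z\rangle^2\le\|z\|^2\qquad\text{for all }z\in\operatorname{span}\{u_p^W:p\in J\}.\tag{17}$$

In (12), write $\Pi_Sy-\Pi_Oy=(\Pi_Wy-\Pi_Oy)-(\Pi_Wy-\Pi_Sy)$. The first term has squared norm at most $L(O)$, and we apply (8) to it. The second has squared norm at most $L(S)$ and is covered by (17). The triangle inequality gives

$$\sum_{s\in I}\gamma_s\,d_s(S)\le\Big(\sqrt{L(S)}+\sqrt{2L(O)}\Big)^2.$$

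Take $O$ optimal. By (11), $\sum_{s\in I}\gamma_s\ge|I|-|J|=|S|-k$. Lemma 3 therefore applies with $a^2=2\,\mathrm{OPT}_k$ and

$$\sum_t\eta_t=\sum_{i=j-k+1}^{n-k}\frac1i\le1+\ln\frac{n-k}{j-k+1}.$$

Since $2\exp(3)<41$, this proves (16).

For the lower bound, put $b=n-k$ and $h=j-k+1$. With orthonormal vectors $e_0,\dots,e_b$ and $0<\delta<1$, take a hub column $e_0$ and leaf columns $e_0+\delta e_i$ for $i=1,\dots,b$. Add $k-1$ orthonormal columns that are orthogonal to these. The deletion direction of leaf $i$ in the full model is $e_i$, so the inverse Gram matrix vanishes between distinct leaves. Its graph is a forest, and the design is walk-summable.

Let $y$ be the average of the leaves plus twice the sum of the $k-1$ added columns. Each added column has cost 4, whereas a leaf never costs more than $1+\delta^2/b$. BSE deletes the hub first, at cost zero, and then deletes leaves until $h$ remain. By symmetry, these leaves receive a common coefficient $t/h$. As $\delta\to0$,

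$$L(S_j)=\min_t\left\{(1-t)^2+\delta^2\left[h\Big(\frac th-\frac1b\Big)^2+\frac{b-h}{b^2}\right]\right\}=\delta^2\Big(\frac1h-\frac1b+o(1)\Big).$$

An optimal $k$-subset contains the added columns and one more. Choosing the hub gives loss $\delta^2/b$, and choosing a leaf gives $\delta^2(1-1/b+o(1))$. For $b\ge2$, the ratio thus tends to $b/h-1$.

If $b=1$, then $j=k=n-1$ and BSE is optimal. Its ratio is then 1 whenever it is defined, so in this one case the last assertion of the theorem is to be read as the trivial lower bound 0. □

Forward selection has no guarantee of this kind, even if it keeps $n-1$ features. The classical example of two features that are useful only together [16] shows this. Let $n\ge3$, let $a_1,a_2$ be unit columns with inner product $\rho\in(0,1)$, and let the remaining columns be orthonormal and orthogonal to both. This design is walk-summable. Set

$$y=\frac{a_1-a_2}{\|a_1-a_2\|}+\sqrt{1-\rho}\,\sum_{i\ge3}a_i.$$

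Either of the first two features alone reduces the loss by $(1-\rho)/2$, while each other feature reduces it by $1-\rho$. FSS therefore selects features 1 and 2 last, and all its proper submodels have loss at least $1/2$. In contrast, $\mathrm{OPT}_2\le(n-2)(1-\rho)$, which tends to zero as $\rho\to1$.

### Graph Structure and Sampled Designs

Theorem 2 also settles which conditional independence structures are sufficient on their own. Say that a design *respects* a graph on $N$ if $(K^N)_{st}=0$ whenever $s$ and $t$ are distinct and nonadjacent.

**Corollary 2** *If a graph is a forest, then every design that respects it satisfies $L(S_k)\le41(n-k)\,\mathrm{OPT}_k$ for all responses and $1\le k<n$. If the graph contains a cycle, then $L(S_1)/\mathrm{OPT}_1$ is unbounded over the instances whose designs respect it.*

**Proof** The first assertion follows from Theorem 2. For the second, start from the $3\times3$ inverse Gram matrix $K$ of Example 1, which respects a triangle.

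To subdivide an edge $\{s,t\}$, append a zero row and column with a new index $p$, and add $vv^{\mathrm T}$, where $v_s=v_p=1$, $v_t=-K_{st}$, and all other entries of $v$ are zero. The $(s,t)$ entry becomes zero, and $p$ is adjacent only to $s$ and $t$. The new diagonal entry is 1, and the Schur complement on the old indices is $K$. The enlarged matrix is therefore positive definite, and its inverse contains the old Gram matrix as a principal submatrix.

Repeat this operation until the triangle has the length of the given cycle, and append an identity block for the other vertices. Take a design with the resulting inverse Gram matrix, and let $y=(a_1+a_2)/2$. BSE first deletes all features other than 1 and 2, at cost zero. The losses of the three original singletons are those of Example 1, so the ratio diverges as $\delta\to0$. □

A sample Gram matrix need not be walk-summable when its population covariance is. Theorem 1(ii) covers this situation because it tolerates ratios above 2.

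**Corollary 3** *Let the rows of $\mathbf A$ be independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma$ is walk-summable, and let $m\ge400n$. With probability at least $1-2\exp(-m/800)$, all responses and all $1\le k<n$ satisfy*

$$L(S_k)\le\exp\!\big(c\ln^2(k+2)\big)(n-k)^3\cdot\mathrm{OPT}_k,$$

*where $c$ is an absolute constant.*

**Proof** The singular values of an $m\times n$ standard Gaussian matrix all lie within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2\exp(-t^2/2)$ [8, Theorem II.13]. Apply this to $\mathbf A\Sigma^{-1/2}$ with $t=\sqrt m/20$. On the resulting event,

$$0.81\,m\Sigma\preceq\mathbf A^{\mathrm T}\mathbf A\preceq1.21\,m\Sigma.$$

Fix $W$ and put $P=(m\Sigma_{WW})^{-1}$. Restricting to $W$ and inverting gives $P/1.21\preceq K^W\preceq P/0.81$. Theorem 2 and Lemma 1, applied to the design $\Sigma^{1/2}$, give $P\preceq2\operatorname{diag}(P)$. Hence

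$$K^W\preceq\frac{2}{0.81}\operatorname{diag}(P)\preceq\frac{2.42}{0.81}\operatorname{diag}(K^W).$$

By Lemma 1, $\beta(\mathbf A)<2.99$. Apply Theorem 1(ii) with $\beta=2.99$ and $j=k$. □

The constant $c$ is large, and the sample size condition excludes the $500\times100$ experiments of [19]. The content of the corollary is that one factor works for every walk-summable covariance, however ill-conditioned, with a sample size linear in $n$.

## Conclusions

We determined when the supermodularity ratio of a design of full column rank, maximized over responses, controls the residual error of backward stepwise elimination. For a bound $\beta\ge2$, a finite factor against the best $k$-subset exists at model size $k\le j<n$ exactly when $j-k\ge(\lfloor\beta\rfloor-2)\min\{k,n-j-1\}$. At equal size $k\le n-2$, the critical value is 3. Walk-summable designs have ratio at most 2, and their worst-case factor at equal size is of order $n-k$.

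The threshold is exact, but we do not claim that the factors in Theorem 1 are optimal. We do not know whether the factor at equal size is polynomial for each fixed $\beta\in(2,3)$. We also do not know whether the linear bound of Theorem 2 extends to every design with $\beta(\mathbf A)\le2$.
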